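# Human-Centric Perishable Inventory Audits: Detecting Costly Bias from Censored Logs without Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A kitchen's log hides demand on the days it runs out, and its manager may know things about demand that the log does not record. Such a log need not identify the optimal ordering policy, however long it is. We show that it still suffices to audit the manager. We study perishable inventory with zero lead time, oldest-first issuing, bounded stock, optional early disposal and known costs, where the log flags the days with unmet demand. Our test replays the log with maximal demand on every flagged day. For any demand process and any private information, it accuses an optimal manager with probability at most δ. If demand is i.i.d. and private information concerns only the current day, it detects an average cost ε above that of the optimal uninformed dynamic policy from Õ(ε⁻²) periods. The bound does not depend on the shelf life and requires no uncensored periods or coverage condition. For shelf lives of at least two periods and a positive holding cost, the rate is optimal up to logarithms. The guarantee is statistical: the full test makes quasi-polynomially many calls to a dynamic programming solver.

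## 1 Introduction

In commercial kitchens, people decide how much perishable food to prepare. The optimal decision depends on the ages of all units in stock [2][3], so simple rules such as base-stock policies are commonly used [4]. Nu, Qi, Girotra and Belavina [1] propose two AI assistants for this setting. A *prescriptive* assistant estimates a base-stock level from sales, assuming an initial stretch of uncensored periods. A *detective* assistant classifies the manager's biases. It is trained on synthetic data and reaches about 75% accuracy. In their experiment, detection alone lowered costs by about 10%.

This raises a basic question: **when can a manager's own log prove that she is ordering badly?** There are three obstacles. First, a manager who stocks too little censors the demand that would show how much she loses. Second, a departure from an algorithm's target may reflect knowledge of today's weather or bookings. Her stock level then depends on demand, and corrections such as Kaplan–Meier lose their justification. Third, the right benchmark is the optimal dynamic policy, whose state grows with the shelf life.

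Existing offline theory for censored inventory data concerns choosing or valuing a policy. Learning a near-optimal policy requires logged stock levels that cover the optimal ones [5][6][7][8]. Without coverage, a positive loss can remain at every sample size [6][9][10]. Tests of decision makers have been developed for prediction problems with private information [11], for bandit environments [12], and for decisions under distribution shift [13]. To our knowledge, none of these works gives a test of a dynamic inventory policy that needs no coverage. Our contributions are as follows.

**Optimality does not depend on censored demand.** Replace demand by its largest possible value on every day with unmet demand. This leaves the manager's net cost unchanged and can only help her rivals. We show that she is optimal after the change if and only if she was optimal before it, for any demand process and any private information (Theorem 1). This yields a test with a finite-sample bound on false accusations (Theorem 2).

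**Detection at the parametric rate, for every shelf life.** Our main result is Theorem 3. Suppose demand is i.i.d. and the manager may know anything about today's demand, but nothing about later days. We construct a fixed list of rival rules, of size exp(polylog n). With high probability, one of them matches the optimal uninformed cost in the replay to within Õ(n^{-1/2}) per period. This holds even when the log identifies neither the demand distribution nor the optimal policy.

**A separation between detection and prescription.** For shelf lives of at least two periods and a positive holding cost, we exhibit logs from which the optimal stock level cannot be estimated, although the test detects the bias. The same examples show that the sample size is optimal up to logarithms. Under a bound on the demand density, they also show that the test's tolerance for nearly optimal managers has the best possible order (Proposition 1).

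Several ingredients come from earlier work. Cost gradients are known to be observable under censoring [14][15], and the value of a lost-sales flag is shown in [16]. Convexity and pathwise waste recursions for perishables appear in [15][17][18]. Extreme imputation follows Manski [19], and bounding an optimality gap by simulated comparison follows [20]. The proof of Theorem 3 treats the manager as a monotone adversary [21], uses optimistic models [22], and indexes rules by short correction strings, as in [23]. Its new step is a potential argument showing that O(log² n) corrections suffice.

## 2 AI Decision-Making Assistants

**Multi-period perishable inventory management.** The system starts empty. In each period t = 1,…,n, the manager chooses a stock level $y_t\in[0,1]$, measured in units of shelf capacity. If this exceeds the stock carried over, fresh units arrive at once. If it is lower, the oldest units are thrown out. Demand $D_t$ is served oldest first, and unmet demand is lost. A unit still unsold after its m-th period is thrown out.

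Each lost sale costs p > 0, each unit left after demand costs h ≥ 0, and each unit thrown out costs θ ≥ 0. Put
$$c=p+h,\qquad C=p+h+\theta,\qquad \rho=C/c .$$
Subtracting $p\sum_t D_t$, which no policy affects, gives the *net cost*
$$J(y,D)=\sum_{t=1}^n\big[c(y_t-D_t)^+-p\,y_t\big]+\theta\,W(y,D),$$
where W is total waste. Net cost is unchanged if demand is capped at 1, so we take $D_t\in[0,1]$. Early disposal is never needed when h = 0, or in the i.i.d. model of [1] (Appendix A).

**The log and the manager.** The log records $y_t$, the sales $\min(y_t,D_t)$, and the flag $\mathbb I(D_t>y_t)$. If ties $D_t=y_t$ have probability zero, the flag can be read from sales.

The manager's information is any filtration $(\mathcal F_t)$ such that $y_t$ is $\mathcal F_{t-1}$-measurable and the log through period t is $\mathcal F_t$-measurable. A *policy* is any sequence z of $\mathcal F_{t-1}$-measurable levels $z_t\in[0,1]$. Her *regret* is
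$$r=\tfrac1n\Big(\mathbb E J(y,D)-\inf_z\mathbb E J(z,D)\Big),$$
and she is *optimal* if r = 0. With i.i.d. demand and the filtration of past demands, r is the usual optimality gap per period.

### 2.1 Prescriptive Assistant: What a Log Cannot Reveal

We begin with limits that apply to every method (see Appendix B for proof).

**Proposition 1 (Limits of a censored log).** *Let m ≥ 2, h > 0, 0 < ε ≤ p/4 and K ≥ 8. Consider an uninformed manager who always stocks 3/4. There are i.i.d. demand laws $F_0,F_1,F_2$, with densities at most K on (0,1), under which her regrets are 0, ε and $8\varepsilon^2/(cK)$, respectively, and such that:*

1. *$F_1$ and $F_2$ generate the same distribution of logs, but their optimal stock levels differ by at least 1/8.*
2. *Any test between $F_0$ and $F_1$ with both error probabilities at most 1/4 needs $n\ge ph/(32\varepsilon^2)$.*

Thus neither the optimal level nor the size of the regret can be estimated in general. Whether the regret is zero is a different matter.

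### 2.2 Detective Assistant: Bias Detection by Replay

Define the *replay demand*
$$D_t^*=\begin{cases}D_t,&D_t\le y_t,\\ 1,&D_t>y_t.\end{cases}$$
It can be computed from the log, and $J(y,D^*)=J(y,D)$. Let $r^*$ be the manager's regret when D is replaced by $D^*$, with the same filtration.

**Theorem 1 (Invariance of optimality).** *For every demand process and every manager, $r\le r^*$, and $r=0$ if and only if $r^*=0$. If each conditional law of $D_t$ given $\mathcal F_{t-1}$ has density at most K on (0,1), then*
$$r^*\le\max\{2r,\sqrt{2CKr}\}.$$

A *challenger* is a rule that computes a level $z_t\in[0,1]$ from $y_t$ and the log before period t. For a finite family $\mathcal Z$ of challengers, fixed in advance, and δ ∈ (0,1), set
$$\hat R=\frac1n\max_{z\in\mathcal Z}\big[J(y,D^*)-J(z,D^*)\big],\qquad t_n=C\sqrt{\frac{18\ln(|\mathcal Z|/\delta)}{n}} .$$
The assistant reports a bias when $\hat R>t_n$.

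**Theorem 2 (False accusations).** *For every demand process, an optimal manager has $\mathbb P(\hat R>t_n)\le\delta$. Every manager has $\mathbb P(\hat R>t_n+u)\le\delta+r^*/u$ for all u > 0.*

Both theorems are proved in Appendix C.

Higher demand lowers net cost, so a challenger's replay saving is at least its saving on the true demands. The family can therefore contain a correction for each suspected bias, such as demand chasing. Any listed correction that would have saved more than $t_n$ per period triggers a report. In particular, the constant levels 0, 1/n, …, 1 give a polynomial-time audit against the best base-stock level in hindsight, to within C/n, with no assumption on demand.

Auditing against the optimal dynamic policy is harder, because that policy depends on an unknown distribution.

**Assumption 1.** Each $D_t$ has the same unknown distribution F and is independent of $(D_s,y_s)_{s<t}$.

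The level $y_t$ may depend on $D_t$ in any way. The manager may also change her behavior over time, and she need never stock above any particular level. Let g(F) be the optimal long-run average net cost over all policies that know F but have no private information. Define her realized excess cost
$$\Delta=J(y,D)/n-g(F).$$

**Theorem 3 (Detection without coverage).** *For every m ≥ 1, n ≥ 2 and δ ∈ (0,1), there is an explicit family $\mathcal Z$, depending only on (m, n, δ, p, h, θ), with $\ln|\mathcal Z|=O(\rho^3\log^4 n)$ and the following property. Under Assumption 1, with probability at least 1 − δ,*
$$\hat R\ge\Delta-e_n,\qquad e_n=O\Big(C\rho^2\log^2 n\,\sqrt{\log(n/\delta)/n}\Big).$$
*The implied constants are absolute.*

The proof is in Appendix D. Each challenger learns a lower bound on F from the replay and acts optimally for a corrected version of that bound. The manager's censoring distorts what it learns. However, distortion below the challenger's stock level also raises its replay sales. A coarse correction is therefore enough, because the extra sales pay for the remaining error. We show that few corrections are needed, and $\mathcal Z$ lists all possible correction sequences.

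**Corollary 1.** *Use the family of Theorem 3, and take n with $t_n+e_n\le\varepsilon/4$. A length $n=\tilde O(C^2\rho^4/\varepsilon^2)$ suffices for every m, where Õ hides logarithmic factors, including those in 1/δ. Report a bias when $\hat R>\varepsilon/2$. Then:*

1. *An optimal manager is reported with probability at most δ.*
2. *Under the density bound K, a manager with $r\le\min\{\delta\varepsilon/8,\ \delta^2\varepsilon^2/(32CK)\}$ is reported with probability at most 2δ.*
3. *Under Assumption 1, the probability that Δ ≥ ε and no bias is reported is at most δ.*

*Proof.* Parts 1 and 3 follow from Theorems 2 and 3. In part 2, Theorem 1 gives $r^*\le\delta\varepsilon/4$. Apply Theorem 2 with u = ε/4. ∎

For fixed costs with h > 0, fixed δ ≤ 1/8 and m ≥ 2, Proposition 1 shows that the sample size is optimal up to logarithms. It also shows that the order $\varepsilon^2/K$ in part 2 cannot be improved.

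## 3 Scope of the Guarantees

Without private information, the benchmarks in Theorems 2 and 3 agree up to θ/n, taking the filtration of past demands. The test then separates optimal managers from costly ones. With private information, Theorem 3 covers managers who do worse than the best uninformed policy. No test can always detect unused information: a manager who knows demand but follows the uninformed optimum leaves the log of an optimal uninformed manager.

The flag is necessary when demand has atoms. At level 1/2, constant demands of 1/2 and of 1 give the same sales.

The constants in Theorem 3 are not tuned for practice, and each challenger solves O(ρ² log² n) dynamic programs with known demand distributions. We do not prove a polynomial-time version. Nor does Theorem 3 cover positive lead times or private information about later days.

## A Structure of the Cost

Let $J_{a:e}$ be the net cost of periods a,…,e when the system starts empty in period a.

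**Lemma 1.**

- (a) *$J_{a:e}(y,d)$ is jointly convex in (y,d) and C-Lipschitz in each level.*
- (b) *If $d'\ge d$ and $B=\sum_t[\min(y_t,d'_t)-\min(y_t,d_t)]$, then $cB\le J_{a:e}(y,d)-J_{a:e}(y,d')\le CB$.*
- (c) *For a ≤ b < e, $0\le J_{a:e}-J_{a:b}-J_{b+1:e}\le\theta$.*
- (d) *Each further period adds between −p and h + θ to the net cost.*

*Proof.* Take a = 1 and e = n. Let $\omega_t$ be the amount thrown out after the demand of period t and before the next demand. Consider two kinds of *segments* of {1,…,n}:

- a window {i,…,i+m−1}, with weight $y_i-d_i-\dots-d_{i+m-1}$;
- a singleton {t} with t < n, with weight $y_t-d_t-y_{t+1}$.

We claim that W is the maximum total weight of a family of disjoint segments, possibly empty.

The units present at the start of a window are all sold or thrown out by its end. For a singleton, at most $y_{t+1}$ of them are kept. So the sum of $\omega_t$ over any segment is at least its weight.

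Conversely, suppose $\omega_t>0$. If stock is thrown out to reach the level $y_{t+1}$, then $\omega_t=y_t-d_t-y_{t+1}$. Otherwise, part of the batch ordered in period i = t−m+1 expires. That part was on the shelf throughout the window. Hence no demand was lost, and no fresher unit was sold or thrown out, so the window's waste equals its weight.

Now take the last t with $\omega_t>0$ and its segment, then the last such t before that segment, and so on. These disjoint segments contain all the waste. This proves the claim.

Thus W is a maximum of linear functions. In each, every $y_t$ has coefficient in {−1,0,1} and every $d_t$ has coefficient in {−1,0}. This gives (a). It also gives (b), because the system depends on $d_t$ only through $\min(y_t,d_t)$.

For (c), families for the two parts combine into a family for the whole. Cutting a family for the whole removes at most the segment containing b, whose weight is at most 1. For (d), at most one unit is thrown out in a period. ∎

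**Early disposal.** Suppose demand is i.i.d. and there is no private information. Let $\bar y$ minimize the convex function $\mathbb E[c(y-D)^+-py]$ on [0,1]. Capping all levels at $\bar y$ raises neither this expectation nor the positive part of any weight.

Next, keep surplus stock instead of throwing it out early. Levels rise but remain at most $\bar y$. By the proof above, the new waste is the weight of disjoint windows that start with a positive order, and there the level is unchanged. So the expected cost does not rise. If h = 0, the same argument works pathwise with $\bar y=1$, for any demand process.

**Optimal control for a known distribution.** For a distribution function H on [0,1], write $\Phi_H(x)=\int_0^xH=\mathbb E_H(x-D)^+$. Let $V_k(H)$ be the optimal expected net cost of k periods with i.i.d. demand H and no private information. Lemma 1(c) gives $V_k+V_l\le V_{k+l}\le V_k+V_l+\theta$. By Fekete's lemma, $g(H)=\lim V_k/k$ exists, and
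$$k\,g(H)-\theta\le V_k(H)\le k\,g(H).\tag{1}$$

Define $Q_n=J_{1:n}$ and, backwards in time,
$$Q_{t-1}(z_{<t},d_{<t})=\min_{z_t\in[0,1]}\int Q_t(z_{\le t},d_{<t},x)\,dH(x).$$
Let $\pi^H$ be the rule that chooses the smallest minimizer. For any sequences z and d, put
$$\varphi_t(x)=Q_t(z_{\le t},d_{<t},x),\qquad S_\tau=\sum_{t\le\tau}\Big[\varphi_t(d_t)-\int\varphi_t\,dH\Big].$$

**Lemma 2.**

- (a) *$\varphi_t$ is convex, has slopes in [−C,−c] on $[0,z_t]$, and is constant on $[z_t,1]$.*
- (b) *For τ ≤ n, $J_{1:\tau}(z,d)\ge\tau g(H)-2\theta+S_\tau$. If $\pi^H$ generates z from d, then also $J_{1:\tau}(z,d)\le\tau g(H)+\theta+S_\tau$.*
- (c) *For any distribution H′, $\int\varphi_t\,d(H'-H)\le C\max_{x\le z_t}(\Phi_{H'}-\Phi_H)(x)$. Moreover, $g(H')-g(H)\le C\max_{x\le1}(\Phi_{H'}-\Phi_H)(x)$.*

*Proof.* Integration and partial minimization preserve Lemma 1(a) and (b). This gives (a).

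For (b), we have $Q_{t-1}\le\int\varphi_t\,dH$, with equality under $\pi^H$. Summing gives $Q_\tau\ge V_n+S_\tau$, again with equality under $\pi^H$. Lemma 1(c) gives $0\le Q_\tau-J_{1:\tau}-V_{n-\tau}\le\theta$, and (1) gives $|V_n-V_{n-\tau}-\tau g(H)|\le\theta$. Together these prove (b).

By (a), $\varphi_t(d)=\varphi_t(1)+\int(x-d)^+\mu(dx)$ for a nonnegative measure μ on $[0,z_t]$ of mass at most C. This proves the first claim in (c). For the second, run $\pi^H$ on i.i.d. demand H′, take expectations in (b) with τ = n, divide by n, and let n grow. ∎

## B Proof for Proposition 1

Put γ = p/c and η = 4ε/c, so η ≤ γ. Define the three laws as follows.

- $F_0$ spreads mass γ uniformly on [1/2, 3/4] and puts the rest at 1.
- $F_1$ spreads mass γ − η uniformly on [1/2, 3/4] and puts the rest at 1.
- $F_2$ agrees with $F_1$ up to 3/4 and spreads the rest with density K immediately above 3/4.

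Demand is at least 1/2 and m ≥ 2, so a constant level produces no waste. The optimal policy therefore minimizes the one-period cost, whose derivative is cF(y) − p.

Under $F_0$, the level 3/4 is optimal. Under $F_1$, the optimal level is 1 and the regret is cη/4 = ε. Under $F_2$, the optimal level is 3/4 + η/K ≤ 7/8 and the regret is $c\eta^2/(2K)=8\varepsilon^2/(cK)$. Since $F_1$ and $F_2$ agree up to 3/4, their logs have the same distribution.

Finally, $\mathrm{KL}(F_1\|F_0)\le\eta^2/(\gamma(1-\gamma))=16\varepsilon^2/(ph)$. A test with both errors at most 1/4 requires total variation distance at least 1/2. Pinsker's inequality then gives $n\,\mathrm{KL}(F_1\|F_0)\ge1/2$. ∎

## C Proofs for Theorems 1 and 2

*Proof for Theorem 1.* Lemma 1(b) gives $J(z,D^*)\le J(z,D)$, with equality for z = y. Hence $r\le r^*$.

Fix a policy z and λ ∈ (0,1], and let $z^\lambda=(1-\lambda)y+\lambda z$. By Lemma 1(b) and then convexity,
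$$J(z^\lambda,D)\le(1-\lambda)J(y,D)+\lambda J(z,D^*)+C\sum_t(z_t^\lambda-D_t)^+\,\mathbb I(D_t>y_t).$$
The left side has expectation at least $\mathbb EJ(y,D)-nr$. Also $z^\lambda_t\le\min(1,y_t+\lambda)$. Taking expectations and then the infimum over z gives
$$r^*\le\frac r\lambda+\frac{C}{n\lambda}\sum_t\mathbb E\big[(y_t+\lambda-D_t)^+\,\mathbb I(y_t<D_t<1)\big].$$
Each expectation is at most $\lambda\,\mathbb P(y_t<D_t<y_t+\lambda)=o(\lambda)$. Letting λ decrease to 0 shows that r = 0 implies $r^*=0$.

Under the density bound, each expectation is at most $K\lambda^2/2$. So $r^*\le r/\lambda+CK\lambda/2$. For r > 0, take $\lambda=\min\{1,\sqrt{2r/(CK)}\}$. ∎

*Proof for Theorem 2.* For a policy z, let
$$P_t(z)=\operatorname{ess\,inf}\big\{\mathbb E[J(z',D^*)\mid\mathcal F_t]:\ z'\text{ is a policy with }z'_{\le t}=z_{\le t}\big\}.$$
Continuations can be pasted along $\mathcal F_t$-events, so this family is directed downward. Conditional expectation therefore commutes with the infimum, and $P_t(z)$ is a submartingale. Its initial value does not depend on z, and its final value is $J(z,D^*)$.

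Let A ≥ 0 be the final value of the compensator of $P_t(y)$. Then $\mathbb EA=nr^*$.

Every challenger z is a policy. Put $Y_t=P_t(y)-P_t(z)$. The two infima range over the same continuations, so Lemma 1(c) gives
$$\big|Y_t-J_{1:t}(y,D^*)+J_{1:t}(z,D^*)\big|\le\theta .$$
With Lemma 1(d), this yields $|Y_t-Y_{t-1}|\le3C$.

Since $P_t(z)$ is a submartingale, $Y_n\le A+M_n$, where M is the martingale part of Y. Each increment of M lies in a predictable interval of length 6C. The Azuma–Hoeffding inequality gives
$$\mathbb P(M_n>nt_n)\le\exp\big(-nt_n^2/(18C^2)\big)=\delta/|\mathcal Z|.$$
By a union bound, $\hat R\le t_n+A/n$ with probability at least 1 − δ. For an optimal manager, Theorem 1 gives A = 0. In general, apply Markov's inequality to A. ∎

## D Proof for Theorem 3

Set
$$s=\frac1{4\rho},\quad \beta=\sqrt{\tfrac n2\ln(4n^3/\delta)},\quad L=1+\lceil4\rho\ln n\rceil,\quad R=1+\lfloor128\rho^2\log_2^2n\rfloor .$$
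Note that β ≥ 1. The *grid* is {0, 1/n, …, 1}.

### D.1 The Challengers

A *correction* is a function
$$k(x)=\max\{(1-s)^j:\ 1\le j\le L,\ a_j\le x\},$$
where each $a_j$ is a grid point or ∞, and the maximum of the empty set is 0.

A challenger is specified by a partition of {1,…,n} into at most R consecutive blocks, together with one correction for each block. Hence
$$|\mathcal Z|\le(n+2)^{R(L+1)},$$
which gives the stated size.

The challenger maintains a distribution function G, initially that of the point mass at 1. In a block with correction k, it does the following.

1. **Form a model.** Let H be the distribution for which $\Phi_H$ is pointwise largest subject to $\Phi_H\le\Phi_G+k$. It exists because the functions Φ are exactly the convex, nondecreasing, 1-Lipschitz functions vanishing at 0, and this class is closed under suprema.

2. **Act.** Restart $\pi^H$ and feed it the block's replay demands. This produces the levels $z_t$.

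3. **Update.** Count over the block
$$N(x)=\#\{t:x<z_t\},\qquad Z(x)=\#\{t:D_t^*\le x<z_t\}.$$
Replace G by the smallest distribution function G′ ≥ G such that $G'(x)\ge(Z(x)-\beta)/N(x)$ at all grid points with N(x) > 0.

We will show that, with probability at least 1 − δ, some challenger satisfies
$$J(z,D^*)\le n\,g(F)+10RC\beta.\tag{2}$$
This proves the theorem with $e_n=10RC\beta/n$.

### D.2 A Guide Who Knows F

For the analysis, a guide who knows F chooses blocks and corrections as the log unfolds. If the guide uses at most R blocks, the resulting levels coincide with those of a member of $\mathcal Z$. The guide stops if G ≤ F fails at the start of a block. We will see that this does not happen on an event of probability at least 1 − δ.

For G ≤ F, define
$$\kappa_G=\Phi_F-\Phi_G,\qquad G^s=(1-s)F+sG,\qquad \Gamma(G)=g(F)-g(G^s).$$
The function $\kappa_G$ is nonnegative, nondecreasing and 1-Lipschitz. By Lemma 2(c), $0\le\Gamma(G)\le Cs$.

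**Corrections.** The guide takes $a_j$ to be the first grid point with $\kappa_G(a_j)\ge(1-s)^{j-1}$, or ∞ if there is none. Then
$$(1-2s)\kappa_G-2/n\le k\le(1-s)\kappa_G .$$
The upper bound is immediate. For the lower bound, round x down to the grid point x′. Either $\kappa_G(x')<(1-s)^{L-1}\le1/n$, or $k(x)\ge(1-s)^2\kappa_G(x')$. In both cases use $\kappa_G(x)\le\kappa_G(x')+1/n$.

The function $(\Phi_F-2s\kappa_G-2/n)^+$ is therefore feasible in Step 1. Consequently
$$s\kappa_G\le\Phi_F-\Phi_H\le2s\kappa_G+2/n.\tag{3}$$
The left inequality and Lemma 2(c) give $g(H)\le g(F)-\Gamma(G)$.

**Blocks.** Let τ be the current length of a block, and let $J_{\rm b}$ denote its net cost from an empty start. Its *excess* is
$$E=J_{\rm b}(z,D^*)-\tau g(F).$$
The guide ends the block as soon as E ≥ 8Cβ. We call such a block *completed*. By Lemma 1(d), every block has E ≤ 8Cβ + C.

**Phases.** Blocks are grouped into phases. Let $G_0$ be the value of G at the start of the current phase. A new phase begins at the start of a block if $\Gamma(G)+C/n<\frac12(\Gamma(G_0)+C/n)$. Within a phase, therefore,
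$$\Gamma(G_0)\le2\Gamma(G)+C/n.\tag{4}$$
Since Γ + C/n lies in [C/n, C], there are at most $1+\log_2n$ phases.

### D.3 Concentration

Enlarge the probability space by independent randomization so that $D_t=F^{-1}(\xi_t)$ with $\xi_t$ uniform. By Assumption 1, $\xi_t$ is independent of $(\xi_u,y_u)_{u<t}$. These earlier variables determine the guide's choices and the level $z_t$.

Put $D_t^0=(G_0^s)^{-1}(\xi_t)$. Since $G_0^s\le F$, we have $D_t^0\ge D_t$.

Within each block, let $\varphi_t$ be the functions of Lemma 2 for model H along $(z,D^*)$. Let $\psi_t$ be those for model $G_0^s$ along $(z,D^0)$. The following are martingale differences, each lying in a predictable interval of length 1:

- $\mathbb I(x<z_t)\,\big(\mathbb I(D_t\le x)-F(x)\big)$, for each grid point x < 1;
- $\big(\varphi_t(D_t)-\int\varphi_t\,dF\big)/C$;
- $\big(\psi_t(D^0_t)-\int\psi_t\,dG_0^s\big)/C$;
- $\min(z_t,D_t^0)-\min(z_t,D_t)-s\kappa_{G_0}(z_t)$.

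Set them to zero if the guide has stopped. Apply the Azuma–Hoeffding inequality to each of these n + 3 sequences on each interval of periods. All the sums are at most β in absolute value, except with probability
$$n(n+1)(n+3)\,e^{-2\beta^2/n}\le\delta .$$
We work on this event from now on.

For a block, let $\tilde Z(x)=\#\{t:D_t\le x<z_t\}$. At grid points, $Z\le\tilde Z\le NF+\beta$. So every update preserves G ≤ F, and the guide never stops.

### D.4 Three Inequalities for a Block

Fix a block that starts with G and ends with G′. Summing over its periods, define
$$B=\sum_t\big[\min(z_t,D_t^*)-\min(z_t,D_t)\big],\qquad U(\tilde G)=\sum_t\kappa_{\tilde G}(z_t).$$
Here B is the extra sales created by the replay, and $U(\tilde G)$ measures the error of $\tilde G$ at the levels used.

**A large excess requires a large error.** Lemma 2(a) gives $\sum_t[\varphi_t(D_t^*)-\varphi_t(D_t)]\le-cB$. Combine this with the upper bound in Lemma 2(b), concentration, Lemma 2(c) and (3):
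$$J_{\rm b}(z,D^*)\le\tau g(H)+\theta-cB+C\beta+C\big(2sU(G)+2\big).$$
Since $g(H)\le g(F)-\Gamma(G)$,
$$E+\tau\Gamma(G)+cB\le2Cs\,U(G)+4C\beta.\tag{5}$$

**Earlier optimism limits the earlier error.** The lower bound in Lemma 2(b), applied to model $G_0^s$, gives
$$J_{\rm b}(z,D^0)\ge\tau\big(g(F)-\Gamma(G_0)\big)-2\theta-C\beta .$$
Two applications of Lemma 1(b), with concentration, give
$$J_{\rm b}(z,D^0)\le J_{\rm b}(z,D)-c\big(sU(G_0)-\beta\big)\le J_{\rm b}(z,D^*)+CB-cs\,U(G_0)+c\beta .$$
Hence
$$cs\,U(G_0)\le E+\tau\Gamma(G_0)+CB+4C\beta.\tag{6}$$

**The error after updating is bounded by the extra sales.** We have $U(G')=\int_0^1N(x)(F-G')(x)\,dx$. At grid points, the update and concentration give $N(F-G')\le\tilde Z-Z+2\beta$.

On each grid cell, G′ is constant and N is at most its value at the left endpoint. Replacing F by its value at that endpoint changes the integral by at most 1 in total, because N ≤ n.

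Period t contributes to $\tilde Z-Z$ only at grid points in $[D_t,\min(z_t,D_t^*))$. So the average of $\tilde Z-Z$ over the n left endpoints is at most B + 1. Therefore
$$U(G')\le B+4\beta.\tag{7}$$

### D.5 Counting the Blocks

Consider a completed block, so that E ≥ 8Cβ. Then (5) gives
$$E/2+\tau\Gamma(G)+cB\le2Cs\,U(G).\tag{8}$$
This has three consequences.

First, $U(G)\ge E/(4Cs)\ge8$.

Second, by (7),
$$U(G')\le(cB+E/2)/c\le2\rho s\,U(G)=U(G)/2 .$$

Third, by (6), (4) and (8),
$$cs\,U(G_0)\le2E+2\tau\Gamma(G)+CB\le4\rho\big(E/2+\tau\Gamma(G)+cB\big)\le8\rho Cs\,U(G),$$
so $U(G_0)\le8\rho^2U(G)$.

Together these give
$$U(G)-U(G')\ge\frac{U(G_0)}{32\rho^2}+2 .$$
The block has at most n periods. So one of its levels x satisfies
$$\kappa_G(x)-\kappa_{G'}(x)\ge\frac{\kappa_{G_0}(x)}{32\rho^2}+\frac2n.\tag{9}$$
In particular, $\kappa_{G_0}(x)\ge\kappa_G(x)\ge2/n$. Assign the block to the integer j ≥ 0 with $2^{-j-1}<\kappa_{G_0}(x)\le2^{-j}$. There are at most $\log_2n$ possible values of j.

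Let $x_j$ be the largest point of [0,1] with $\kappa_{G_0}(x_j)\le2^{-j}$. Then $x_j\ge x$, and $x_j$ is fixed throughout the phase. The function $\kappa_G-\kappa_{G'}$ is nondecreasing because G′ ≥ G. By (9), the block lowers $\kappa_G(x_j)$ by at least $2^{-j}/(64\rho^2)$.

During the phase, $\kappa_G(x_j)$ starts at no more than $2^{-j}$, never increases, and stays nonnegative. So at most 64ρ² completed blocks of the phase are assigned to j. The total number of completed blocks is thus at most
$$64\rho^2\log_2n\,(1+\log_2n)\le128\rho^2\log_2^2n .$$

Including a final incomplete block, the guide uses at most R blocks. Its levels are therefore those of a challenger in $\mathcal Z$. Joining the blocks by Lemma 1(c) gives
$$J(z,D^*)\le n\,g(F)+R\,(8C\beta+C+\theta)\le n\,g(F)+10RC\beta ,$$
which is (2). ∎
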